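# A SHORT PROOF OF GLOBAL CONVERGENCE FOR A SEQUENTIAL ALGORITHM FOR CHANCE-CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the global convergence theorem of Curtis, Wächter, and Zavala for their trust region method for cardinality-constrained nonlinear optimization. The theorem says that either some iterate is stationary for the penalty function, or infinitely many steps are accepted and every limit point is stationary. As in the original, the algorithm's parameters are fixed, its subproblems are solved globally, the problem functions have Lipschitz continuous derivatives around the bounded iterate sequence, and the Hessian approximations are bounded and positive semidefinite. The acceptance threshold is taken in $(0,1)$, which is shown to be necessary. The proof bounds the predicted reduction from above and below at one suitably chosen iteration and passes to the limit. It needs no Cauchy point, no lower bound on the trust region radius, and no separate analysis of runs with finitely many accepted steps.

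**Key words.** chance constraints, cardinality constraints, exact penalization, sequential quadratic optimization, trust region methods, global convergence

**AMS subject classifications.** 90C15, 90C30, 90C55

## 1. Introduction.

This paper concerns the convergence theory of an algorithm for the *cardinality-constrained* problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad |\{i\in\mathcal I: c_i(x)\le 0\}|\ge M, \tag{P}$$

where $\mathcal I:=\{1,\dots,N\}$, $M\in\{0,\dots,N\}$, and the functions $f:\mathbb R^n\to\mathbb R$ and $c_i:\mathbb R^n\to\mathbb R^m$ are continuously differentiable. Such a problem results when a *chance constraint* is approximated with $N$ sampled scenarios. Curtis, Wächter, and Zavala [3] proposed a trust region method that minimizes a penalty function for (P). Their main result [3, Thm. 6], restated with its assumptions as Theorem 3 below, asserts that the method either reaches a stationary point of the penalty function or has only stationary limit points.

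The penalty function is a minimum of finitely many nonsmooth pieces, and a piece that is active at a limit point need not be active at any iterate. The proof in [3], which is the only one known to us, deals with this by extending the analysis of Byrd et al. [2]. It constructs a Cauchy point for each piece by backtracking, bounds its stepsize and model reduction, and transfers these bounds to the minimum of the pieces. It then bounds the radius from below near nonstationary points and derives separate contradictions for finitely and infinitely many accepted steps.

We replace this chain with one observation. Fix a small $t>0$. The algorithm arrives at each new point with a radius of at least $t$. It must eventually either accept a step from that point or reject one so short that the radius drops below $t$. At that iteration, every step of length at most $t$ is still feasible, while the predicted reduction is at most a multiple of the decrease in the penalty function plus $O(t^2)$. That decrease vanishes in the limit. Hence, at a limit point, no step of length $t$ reduces the linear model of an active piece by more than $O(t^2)$, which gives stationarity.

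Several ingredients have a history. Comparing an exact subproblem solution with a step along a fixed direction, and then taking limits, goes back at least to Fletcher's work on composite functions [4]. Nearly active pieces are used to obtain stationarity for all active pieces by Andreani et al. [1] and by Pang, Razaviyayn, and Alvarado [8]. The value of resetting the radius after an accepted step is known from Friedlander, Martínez, and Santos [6]. The arguments closest to ours are those of Fletcher, Leyffer, and Toint [5] and Kirches et al. [7, Lemma 4.5], which concern other algorithms. They construct an interval of acceptable radii near a nonstationary point and show that the shrinking radius cannot skip it. Our contribution is Lemma 5, an upper bound on the predicted reduction that applies at every point visited, stationary or not, and that makes such a construction unnecessary. No result from any of these papers is used in our proof.

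The penalty function and algorithm of [3] are recalled in §2 and §3. The theorem is stated and proved in §4.1, and the proof is compared with the original in §4.2. Some extensions are noted in §5.

## 2. Exact Penalty Framework.

Let $\mathfrak S_M$ be the family of $M$-element subsets of $\mathcal I$, called *scenario selections*, and write $[\cdot]_+:=\max\{\cdot,0\}$ componentwise. For a fixed $\rho>0$, the penalty function $\phi$ and its pieces are the continuous functions

$$\phi(x):=\min_{\mathcal S\in\mathfrak S_M}\phi_{\mathcal S}(x)\quad\text{and}\quad \phi_{\mathcal S}(x):=\rho f(x)+\sum_{i\in\mathcal S}\|[c_i(x)]_+\|_1 .$$

Scenarios are ranked by the signed violation

$$v(x,i):=\|[c_i(x)]_+\|_1+\min\{0,\max_j c_{ij}(x)\},$$

which satisfies $[v(x,i)]_+=\|[c_i(x)]_+\|_1$. The $M$th smallest of these values is $v_M(x):=\min_{\mathcal S\in\mathfrak S_M}\max_{i\in\mathcal S}v(x,i)$. For $\epsilon\ge0$, the family $\mathfrak S_M(x;\epsilon)$ of *$\epsilon$-critical* selections consists of those $\mathcal S\in\mathfrak S_M$ for which

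$$v(x,i)-v_M(x)\le\epsilon\ \text{ for all } i\in\mathcal S\quad\text{and}\quad v(x,i)-v_M(x)\ge-\epsilon\ \text{ for all } i\notin\mathcal S. \tag{1}$$

This is definition (7) of [3], written out. (If $M=0$, we set $\mathfrak S_M(x;\epsilon):=\{\emptyset\}$, and the next lemma is trivial.) Only two properties of these families are needed.

**Lemma 1.** *Let $x\in\mathbb R^n$ and $\epsilon>0$. The family $\mathfrak S_M(x;0)$ is nonempty, and each of its members $\mathcal S$ satisfies*

*(i) $\phi_{\mathcal S}(x)=\phi(x)$, and*

*(ii) $\mathcal S\in\mathfrak S_M(y;\epsilon)$ for all $y$ in a neighborhood of $x$.*

*Proof.* By (1), the members of $\mathfrak S_M(x;0)$ are the sets that index $M$ smallest values of $v(x,\cdot)$. Such sets exist, and they minimize $\sum_{i\in\mathcal S}[v(x,i)]_+$ over $\mathfrak S_M$ because $[\cdot]_+$ is nondecreasing. This gives (i). The left-hand sides in (1) are continuous in $x$, which gives (ii). ∎

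## 3. Algorithm Description.

The piece $\phi_{\mathcal S}$ is modeled at $x$ by

$$l_{\mathcal S}(d;x):=\rho\big(f(x)+\nabla f(x)^Td\big)+\sum_{i\in\mathcal S}\|[c_i(x)+\nabla c_i(x)^Td]_+\|_1 .$$

This function is convex in $d$, is continuous in $x$, and has $l_{\mathcal S}(0;x)=\phi_{\mathcal S}(x)$. In iteration $k$, a symmetric positive semidefinite matrix $H_k$ is chosen, and we put $q_{\mathcal S,k}(d):=l_{\mathcal S}(d;x_k)+\frac12d^TH_kd$.

---

**Algorithm 1** (Curtis, Wächter, and Zavala [3])

**Require:** $\rho>0$, $\epsilon>0$, $x_0\in\mathbb R^n$, $\delta_0\ge\delta_{\rm reset}>0$, $\mu\in(0,1)$, $\beta_1>1$, $\beta_2\in(0,1)$, and a norm $\|\cdot\|$.

**For** $k=0,1,2,\dots$:

1. Choose a family $\mathfrak S_{M,k}$ with $\mathfrak S_M(x_k;\epsilon)\subseteq\mathfrak S_{M,k}\subseteq\mathfrak S_M$.

2. Let $d_k$ be a global solution of
$$\min_{\|d\|\le\delta_k}\ \min_{\mathcal S\in\mathfrak S_{M,k}}q_{\mathcal S,k}(d). \tag{2}$$

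3. Compute $r_k:=\mathrm{ared}_k/\mathrm{pred}_k$, where
$$\mathrm{ared}_k:=\phi(x_k)-\min_{\mathcal S\in\mathfrak S_{M,k}}\phi_{\mathcal S}(x_k+d_k),\qquad \mathrm{pred}_k:=\phi(x_k)-\min_{\mathcal S\in\mathfrak S_{M,k}}q_{\mathcal S,k}(d_k).$$

4. If $r_k\ge\mu$, the iteration is *successful*: set $x_{k+1}:=x_k+d_k$ and $\delta_{k+1}:=\max\{\beta_1\delta_k,\delta_{\rm reset}\}$. Otherwise, set $x_{k+1}:=x_k$ and $\delta_{k+1}:=\beta_2\|d_k\|$.

---

By Lemma 1, the minimum of $\phi_{\mathcal S}(x_k)=q_{\mathcal S,k}(0)$ over $\mathfrak S_{M,k}$ equals $\phi(x_k)$. Thus $r_k$ is the ratio (15) of [3], and $\mathrm{pred}_k\ge0$ because $d=0$ is feasible in (2). Since $\phi\le\phi_{\mathcal S}$ for all $\mathcal S\in\mathfrak S_M$, we have

$$0\le\mu\,\mathrm{pred}_k\le\mathrm{ared}_k\le\phi(x_k)-\phi(x_{k+1})\quad\text{for every successful }k. \tag{3}$$

In particular, $\{\phi(x_k)\}$ is nonincreasing.

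The case $\mathrm{pred}_k=0$, in which $r_k$ is undefined, is not specified in [3]. In this case $d=0$ solves (2), so we take $d_k=0$ and count the iteration as unsuccessful. The radius is then zero and the run stays at $x_k$ forever. Theorem 3 will show that this $x_k$ is stationary, so outcome (i) of the theorem holds under any other convention as well.

## 4. Analysis.

We first prove the convergence theorem and then comment on the argument.

### 4.1. Global convergence.

Our hypothesis is that of [3, Assumption 4].

**Assumption 2.** *There is a bounded convex set $X$, containing the closure of $\{x_k\}$ in its interior, on which $f$, all $c_i$, and their first derivatives are Lipschitz continuous. There is also a constant $H_{\max}>0$ with $d^TH_kd\le H_{\max}\|d\|^2$ for all $k$ and $d$.*

With $\Delta l_{\mathcal S}(d;x):=l_{\mathcal S}(0;x)-l_{\mathcal S}(d;x)$, the stationarity measure of [3] is

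$$\chi(x):=\max_{\mathcal S\in\mathfrak S_M(x;0)}\ \max_{\|u\|\le1}\ \Delta l_{\mathcal S}(u;x)\ \ge 0 .$$

**Theorem 3.** *Under Assumption 2, every run of Algorithm 1 has one of the following outcomes:*

*(i) $\chi(x_k)=0$ for some $k$; or*

*(ii) infinitely many iterations are successful, and $\chi(x_*)=0$ at every limit point $x_*$ of $\{x_k\}$.*

**Remark 4.** The algorithm is printed in [3] with $\mu\in(0,\infty)$, but the proof there uses $\mu<1$, and the theorem is false otherwise. To see this, let $n=m=M=N=1$, $f(x)=x^2$, $c_1\equiv-1$, $H_k=0$, $\|\cdot\|=|\cdot|$, and $x_0=1$. At this point $d_k=-\delta_k$ and $r_k=1-\delta_k/2<1$. If $\mu\ge1$, every step is rejected, although $\chi(1)=2\rho>0$.

The proof rests on the following lemma.

**Lemma 5.** *Under Assumption 2, there are constants $C>0$ and $\bar t\in(0,1]$ with the following property. For every point $x$ of the sequence $\{x_k\}$ and every $t\in(0,\bar t\,]$, some iteration $k$ has $x_k=x$, $\delta_k\ge t$, and*

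$$\mathrm{pred}_k\le\frac{\phi(x_k)-\phi(x_{k+1})}{\mu}+Ct^2. \tag{4}$$

*Proof.* The closure of $\{x_k\}$ is a compact subset of the interior of $X$, so there is $\sigma>0$ such that $x_k+d\in X$ for all $k$ and all $\|d\|\le\sigma$. For such $d$, the values of $f$ and $c_{ij}$ at $x_k+d$ differ from their linearizations at $x_k$ by at most a fixed multiple of $\|d\|^2$. As $[\cdot]_+$ is Lipschitz continuous and $H_k$ is positive semidefinite, there is $L>0$, independent of $k$ and $\mathcal S$, with $\phi_{\mathcal S}(x_k+d)\le q_{\mathcal S,k}(d)+L\|d\|^2$. Taking the minimum over $\mathfrak S_{M,k}$ gives

$$\mathrm{pred}_k-\mathrm{ared}_k\le L\|d_k\|^2\quad\text{whenever }\|d_k\|\le\sigma. \tag{5}$$

Set $\bar t:=\min\{1,\delta_{\rm reset},\beta_2\sigma\}$ and $C:=L/((1-\mu)\beta_2^2)$.

When the run first reaches $x$, its radius is at least $\delta_{\rm reset}\ge t$. Each unsuccessful iteration keeps the point and multiplies the radius by at most $\beta_2<1$. Hence, from that moment on, there is a first iteration $k$ that is successful or has $\delta_{k+1}<t$. This iteration has $x_k=x$ and $\delta_k\ge t$.

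If $k$ is successful, then (4) follows from (3). Otherwise, $\mathrm{ared}_k\le\mu\,\mathrm{pred}_k$ and $\|d_k\|=\delta_{k+1}/\beta_2<t/\beta_2\le\sigma$. Then (5) gives $(1-\mu)\,\mathrm{pred}_k\le Lt^2/\beta_2^2$, which is (4) because $x_{k+1}=x_k$. ∎

The theorem now follows by pairing (4) with a lower bound on $\mathrm{pred}_k$.

*Proof (of Theorem 3).* It suffices to show that $\chi(x_*)=0$ at every limit point $x_*$. Indeed, if only finitely many iterations are successful, then the final iterate is a limit point, and (i) follows.

Fix $\mathcal S\in\mathfrak S_M(x_*;0)$, a vector $u$ with $\|u\|\le1$, and $t\in(0,\bar t\,]$. By monotonicity and continuity, $\phi(x_k)\ge\phi(x_*)$ for all $k$. Let $x$ be a point of the sequence so close to $x_*$ that $\mathcal S\in\mathfrak S_M(x;\epsilon)$, as Lemma 1(ii) allows, and let $k$ be given by Lemma 5. Then $\mathcal S\in\mathfrak S_{M,k}$ and $\|tu\|\le\delta_k$, so the pair $(tu,\mathcal S)$ is feasible in (2). Together with (4), this yields

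$$\phi(x)-l_{\mathcal S}(tu;x)-\tfrac12H_{\max}t^2\ \le\ \mathrm{pred}_k\ \le\ \frac{\phi(x)-\phi(x_*)}{\mu}+Ct^2. \tag{6}$$

The outer expressions do not involve $k$ and are continuous in $x$. Let $x\to x_*$ along a subsequence of the iterates, and recall that $\phi(x_*)=l_{\mathcal S}(0;x_*)$ by Lemma 1(i). We obtain the second inequality in

$$t\,\Delta l_{\mathcal S}(u;x_*)\le\Delta l_{\mathcal S}(tu;x_*)\le\big(C+\tfrac12H_{\max}\big)t^2,$$

while the first holds because $l_{\mathcal S}(\cdot\,;x_*)$ is convex and $t\le1$. Dividing by $t$ and letting $t\searrow0$ gives $\Delta l_{\mathcal S}(u;x_*)\le0$. As $\mathcal S$ and $u$ were arbitrary, $\chi(x_*)=0$. ∎

### 4.2. Comparison with the original proof.

The saving comes from the order of the two limits. At an iterate $x$, a selection $\mathcal S$ that is critical at $x_*$ may have a positive gap $\phi_{\mathcal S}(x)-\phi(x)$, and this gap can outweigh the reduction along a very short step. Lemmas 11 and 12 of [3] control the gap by coordinating a neighborhood of $x_*$, a lower bound on the stationarity measure, and a lower bound on the radius. In (6), the length $t$ stays fixed while $x\to x_*$, so the gap disappears without being estimated.

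Of the seven lemmas in [3, §4.1], only a one-sided form of the Taylor estimate [3, Lemma 8] remains, namely (5). The Cauchy point, the bounds in [3, Lemmas 9–12], and the separate treatment of finitely many successes in [3, Lemma 13] are not needed. Neither is the continuity of the stationarity measures of the pieces, which [3, Lemma 5] quotes from Yuan [9].

The argument also avoids two delicate steps. First, the upper bound on the radius in [3, (30)] would follow from the update $\delta_{k+1}=\beta_2\delta_k$, but it is not immediate from $\delta_{k+1}=\beta_2\|d_k\|$, because a rejected step may lie well inside the trust region. Lemma 5 needs only a bound on $\|d_k\|$. Second, Assumption 2 does not place all trial points in $X$, whereas [3, Lemma 8] is stated for every trial step. We apply the Taylor estimate only to steps of length at most $\sigma$.

## 5. Summary and Extensions.

We have proved the convergence theorem of [3], under its original assumptions and for every $\mu\in(0,1)$, from the two-sided estimate (6). The same argument covers three variants of the method.

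First, additional constraints $\bar c(x)\le0$ may be handled as in [3, §5.1], by adding $\|[\bar c(x)]_+\|_1$ to every piece and its linearized counterpart to every model. If $\bar c$ is as smooth as the $c_i$, only the constant $L$ changes.

Second, the matrices $H_k$ may be indefinite, provided that $|d^TH_kd|\le H_{\max}\|d\|^2$. It suffices to replace $L$ by $L+\frac12H_{\max}$ in (5).

Third, subproblem (2) may be solved inexactly. Suppose that $d_k$ is feasible and attains at least a fixed fraction $\kappa\in(0,1]$ of the largest possible predicted reduction. Then Lemma 5 is unchanged, and the leftmost expression in (6) is multiplied by $\kappa$, which does not affect the conclusion.
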